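# A Fractal Exponent Governs the Regret of Contextual Bandits with Latent State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits whose contexts and rewards are driven by a finite hidden Markov chain, in the model for which Li and Stoltz (2026) prove a $T^{7/8}$ regret bound. We ask how fast the regret has to grow on one fixed instance with finitely many contexts. With independent contexts, the answer is logarithmic. With a latent chain, we show that it is set by the Blackwell measure, which is the stationary law of the beliefs.

Let $\alpha$ be the exponent with which this measure concentrates near hyperplanes. Under the regularity assumption of Li and Stoltz, it always lies in $(0,1]$. One staged greedy strategy, which knows neither the chain nor $\alpha$, has regret at most $T^{(1-\alpha)/2+o(1)}$ on every instance, which is polynomially below $\sqrt T$. This exponent is optimal in the local minimax sense for any number of states. With two states, every strategy suffers it on some fixed instance. For a family of binary chains we compute $\alpha$ in closed form and find that every regret exponent in $(0,1/2)$ occurs.

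## 1. Introduction and Related Works

We study a linear contextual bandit in which an unobserved Markov chain drives both the contexts and the rewards. The learner is compared with an oracle that acts on the *belief*, the posterior law of the current state given all contexts seen so far.

Nelson et al. (2022) introduced a version in which rewards are linear in the belief, and analyzed it for a known hidden Markov model [HMM]. Li and Stoltz (2026) let the rewards depend on the state itself and account for the estimation of the HMM. They obtain a regret of order $T^{7/8}$, and of order $T^{3/4}$ in the earlier model.

**Motivation.** Suppose that there are finitely many contexts. If they are independent, the belief takes finitely many values. The nonzero gaps between actions are then bounded away from zero, and logarithmic regret is achievable on every instance (Hao et al., 2020).

Does this survive a latent dynamic? The belief now depends on the whole past, and its stationary law, introduced by Blackwell (1957), is often a fractal measure. We show that this geometry determines the regret.

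**Specific literature review.** For observed features, $\widetilde O(\sqrt T)$ regret is classic (Abbasi-Yadkori et al., 2011). Abélès et al. (2025) extend it to geometrically mixing noise, and Buyukkalayci et al. (2026) study observed Markovian contexts. Hira et al. (2026) give nearly logarithmic instance-dependent bounds in a different model with unobserved states.

The closest bandit result is by Goldenshluger and Zeevi (2009). They *assume* a margin condition of exponent $\alpha$ on an observed i.i.d. scalar covariate, and obtain the minimax rate $T^{(1-\alpha)/2}$ for $\alpha<1$. The conversion of a margin exponent into a regret exponent is therefore theirs. The joint use of a forced-sample estimator and a more accurate one comes from Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020).

On the geometric side, Guivarc'h (1990) proved that stationary measures of i.i.d. matrix products have Hölder regularity near hyperplanes. Peres and Solomyak (2000) used submultiplicativity to show that dimensions of self-conformal measures exist. Our Appendix A adapts these two ideas. Bárány et al. (2012) study the dimension of the Blackwell measure. Nowotny et al. (1999) compute local dimensions for the maps of our Section 5, with independent equal weights.

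### Main Contributions; Comparison to Li and Stoltz (2026)

**Contribution 1: Below $\sqrt T$ on every instance.** We consider the class of HMMs for which Li and Stoltz provide a belief estimator. Each such HMM has an exponent $\alpha\in(0,1]$, and a single strategy has regret at most $T^{(1-\alpha)/2+o(1)}$ for every reward parameter. No gap, margin or diversity condition is assumed, and the noise only needs two moments.

**Contribution 2: Matching lower bounds.** The exponent $(1-\alpha)/2$ is the largest local minimax exponent of the problem. With two states it is unavoidable on a fixed instance, even if the HMM is known. Polynomial regret is thus caused by the law of the beliefs, and estimating them costs nothing in the exponent.

**Contribution 3: A solved family.** With two states, two contexts and two actions, the optimal exponent takes every value in $(0,1/2)$. In this family, it increases as the contexts become more informative.

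### Outline

Section 2 gives the setting, Section 3 the strategy, Section 4 the results with a proof sketch, and Section 5 the examples. Full proofs are in Appendices A–D.

## 2. Settings, Notation, and Regret Definitions

**Notation.** Let $\Sigma$ be the probability simplex of $\mathbb R^H$, where $H\ge2$, with vertices $e_h$ and the $\ell^1$ distance. We write $\operatorname{osc}(v)=\max_h v_h-\min_h v_h$. The positive constants $c,C$ may change from line to line. They may depend on the instance, but never on the round or the horizon.

### 2.1 Latent Dynamic and Learning Protocol

**HMM modeling.** The states $h_t\in[H]$ form a Markov chain with transition matrix $\mathbf M$ and initial law $\pi$. The context $x_t$ lies in a set $\mathcal X$ of size $X$ and is drawn from $\nu_{h_t}$. The emission matrix $\mathbf E$ has columns $\nu_h$. Throughout, we make Assumption 3.2 of Li and Stoltz (2026).

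**Assumption 2.1.** The matrices $\mathbf M$ and $\mathbf E$ have positive entries and rank $H$, and $\pi$ is stationary.

**Reward model.** The action set $\mathcal A$ is finite, and the features $\varphi(a,x)\in\mathbb R^d$ have Euclidean norm at most 1. To exclude trivial problems, some context $x^\circ$ has two actions with different features. For $\theta=(\theta_h)_{h\in[H]}$, with norm $\|\theta\|=\max_h\|\theta_h\|_2$, let

$$\mu_{x,a}=\big(\varphi(a,x)^\top\theta_h\big)_{h\in[H]},\qquad r_t(a)=\mu_{x_t,a}(h_t)+\eta_t(a).$$

At round $t$, the learner sees $x_t$, picks $a_t$ and sees $r_t(a_t)$.

Let $\mathcal G_t$ be generated by the states, contexts and noises up to round $t$. Given $\mathcal G_t$, the later states and contexts follow the HMM started at $h_t$. Given $\mathcal F_t=\sigma(\mathcal G_{t-1},h_t,x_t)$, each $\eta_t(a)$ is centered with second moment at most $C_\eta$. By *Gaussian noise* we mean i.i.d. $\mathcal N(0,1)$ noise, independent of the HMM.

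**Pseudo-regret.** The beliefs are $b_t=\mathbb P(h_t=\cdot\mid x_{1:t})$. As in Li and Stoltz (2026), the regret is

$$R_T=\sum_{t=1}^T\Delta_\theta(x_t,b_t,a_t),\qquad \Delta_\theta(x,b,a)=\max_{a'}\mu_{x,a'}^\top b-\mu_{x,a}^\top b .$$

All results also hold in the simplified model, where the mean reward is $\mu_{x_t,a}^\top b_t$. It suffices to delete the terms $e_{h_t}-b_t$ from the proofs.

### 2.2 The Blackwell Measure

Let $D_x=\operatorname{diag}(\nu_h(x))_{h}$, $A_x=D_x\mathbf M^\top$ and $f_x(b)=A_xb/\mathbf 1^\top A_xb$. Bayes' rule reads $b_t=f_{x_t}(b_{t-1})$, with $b_0=\pi$. For a word $w=w_1\cdots w_n$ of contexts, let $A_w=A_{w_1}\cdots A_{w_n}$ and $f_w=f_{w_1}\circ\dots\circ f_{w_n}$.

Positive matrices strictly contract Hilbert's projective metric (Birkhoff, 1957). Hence, for some $\gamma\in(0,1)$,

$$\operatorname{diam}f_w(\Sigma)\le C\gamma^{n}.\tag{1}$$

The forgetting assumption of Li and Stoltz is (1) with $C=2$.

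Extend the HMM to all $t\in\mathbb Z$ by stationarity, and let $\beta_t=\mathbb P(h_t=\cdot\mid x_i,\ i\le t)$. The law of $\beta=\beta_0$ is the *Blackwell measure*. We measure its concentration near hyperplanes and near points by

$$\omega(u)=\sup\big\{\mathbb P(v^\top\beta\in I):\ \operatorname{osc}(v)=1,\ I\text{ an interval of length}\le u\big\},$$

$$\omega_0(u)=\sup\big\{\mathbb P(\beta\in B):\ \operatorname{diam}B\le2u\big\}.$$

These two functions coincide when $H=2$.

### 2.3 Margins

The margin at $(x,b)$ is

$$g_\theta(x,b)=\min\Big\{\max\big(\Delta_\theta(x,b,a),\Delta_\theta(x,b,a')\big):\ \mu_{x,a}\neq\mu_{x,a'}\Big\},$$

with $\min\emptyset=+\infty$. We let

$$F_\theta(u)=\mathbb P\big(g_\theta(x_0,\beta)\le u\big),\qquad \alpha(\theta)=\liminf_{u\to0}\frac{\ln F_\theta(u)}{\ln u}\in[0,+\infty].$$

We call $\theta$ *tie-free* if $\varphi(a,x)\ne\varphi(a',x)$ implies $\mu_{x,a}\ne\mu_{x,a'}$. This excludes finitely many proper subspaces.

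## 3. Algorithm: Staged Greedy on Pruned Action Sets

Past rewards carry information on the current state, which can bias a regression. Like Li and Stoltz, we handle this by freezing the estimates within stages. Our stages double in length, so the horizon need not be known.

> **Box A: Staged greedy on pruned action sets**
>
> **Known parameters:** $\mathcal A$, $\mathcal X$, $H$.
>
> **Conventions:** Stage $k=1,2,\dots$ lasts $2^k$ rounds, and $\kappa_k=k^{-1/4}$. The nonempty subsets of $\mathcal A$ are listed by nondecreasing cardinality. Ties and undetermined estimates are settled by a fixed measurable rule.
>
> **During stage $k$, the learner:**
>
> 1. Plays each action in turn for $k^3$ consecutive *forced* rounds, stopping if the stage ends.
> 2. In the remaining *greedy* rounds, plays $a_t\in\operatorname{argmax}_{a\in\mathcal A_{x_t}}\widehat\mu_{x_t,a}^\top\widehat b_t$, using the sets, estimates and fitted HMM of stage $k-1$.
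>
> **At the end of stage $k$, the learner:**
>
> 3. Computes the empirical law $\widehat\Pi_k$ of the triples of consecutive contexts in the stage. It fits an $H$-state HMM whose law of $(x_1,x_2,x_3)$ is closest to $\widehat\Pi_k$ in Euclidean norm, and denotes by $\widehat b_t$, $t\geq1$, the beliefs under this HMM.
> 4. For each $(x,a)$, regresses the rewards on $\widehat b_t$ by least squares, over the rounds of the stage with $(x_t,a_t)=(x,a)$. The forced rounds, with rewards clipped to $[-\sqrt k,\sqrt k]$, give $\widetilde\mu_{x,a}$. The greedy rounds, with raw rewards, give $\bar\mu_{x,a}$.
> 5. Sets $\widehat\mu_{x,a}=\bar\mu_{x,a}$ if $\|\bar\mu_{x,a}-\widetilde\mu_{x,a}\|_\infty\le\kappa_k$, and $\widehat\mu_{x,a}=\widetilde\mu_{x,a}$ otherwise.
> 6. Lets $\mathcal A_x$ be the first listed set $B$ such that, at all rounds of the stage with $x_t=x$,
> $$\max_{a\in B}\widetilde\mu_{x,a}^\top\widehat b_t\ \ge\ \max_{a\in\mathcal A}\widetilde\mu_{x,a}^\top\widehat b_t-\kappa_k.$$

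Each regression is used together with the HMM fit that produced it, so the labels of the states need not be aligned across stages.

Step 6 removes the actions that are almost never optimal. Such an action may have arbitrarily small gaps at the edge of the support of $\beta$, while being played too rarely to be estimated well.

## 4. Regret Bounds

### 4.1 A Margin Condition Always Holds

**Theorem 4.1.** *The limit*

$$\alpha=\lim_{u\to0}\frac{\ln\omega(u)}{\ln u}$$

*exists and lies in $(0,1]$, and $\omega(u)\ge cu^\alpha$ for $u\le1$. Every $\theta$ satisfies $F_\theta\le C\omega$. Some tie-free $\theta$ satisfies $F_\theta(u)\ge cu^\alpha$ for all $u\le1$. In particular, $\alpha=\min_\theta\alpha(\theta)$.*

### 4.2 Upper and Lower Bounds

**Theorem 4.2.** *Let $s\in(0,1]$ be such that $F_\theta(u)=O(u^s)$. The strategy of Box A satisfies, for all $T$,*

$$\mathbb E_\theta R_T\le C\big(T^{(1-s)/2}+\ln^4T\big).$$

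*If $\theta$ is tie-free, the same bound holds for $\sup_{\|\theta'-\theta\|\le T^{-1/2}}\mathbb E_{\theta'}R_T$.*

**Theorem 4.3.** *Consider Gaussian noise and any strategy, which may know the HMM and the horizon.*

*(a) For every tie-free $\theta$, with constants independent of the strategy,*

$$\sup_{\|\theta'-\theta\|\le T^{-1/2}}\mathbb E_{\theta'}R_T\ \ge\ c\sqrt T\,F_\theta\big(c/\sqrt T\big)-Ce^{-cT}.$$

*(b) For every positive sequence $\rho_T\to0$, there is a fixed $\theta$ with $\|\theta\|\le1$ such that, for infinitely many $T$,*

$$\mathbb E_\theta R_T\ge\rho_T\sqrt T\,\omega_0\big(1/\sqrt T\big).$$

Define the *local exponent* of a strategy at $\theta$ as

$$\limsup_{T\to\infty}\frac{1}{\ln T}\ln\Big(1+\sup_{\|\theta'-\theta\|\le T^{-1/2}}\mathbb E_{\theta'}R_T\Big).$$

The three theorems combine into our main result.

**Corollary 4.4.** *The following hold, with Gaussian noise in items 2 and 3.*

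1. *Box A has $\mathbb E_\theta R_T\le T^{(1-\alpha)/2+o(1)}$ for every $\theta$, and $\mathbb E_\theta R_T=O(\ln^4T)$ for Lebesgue-almost every $\theta$.*
2. *At each tie-free $\theta$, the smallest possible local exponent is $(1-\alpha(\theta))_+/2$, and Box A attains it. Its maximum over these $\theta$ is $(1-\alpha)/2$.*
3. *If $H=2$, every strategy has a fixed $\theta$ with*
$$\limsup_{T\to\infty}\frac{\ln\mathbb E_\theta R_T}{\ln T}\ge\frac{1-\alpha}2.$$
*For general $H$, this holds with $\ln X/\ln(1/\gamma)$ in place of $\alpha$.*

**Comparison to Li and Stoltz (2026).** First, the rates $T^{7/8}$ and $T^{3/4}$ are replaced, on every instance, by a power of $T$ strictly below $1/2$. In exchange, our constants depend on $\theta$ and not only on its norm. Since $R_T\geq0$, Markov's inequality gives bounds with probability $1-\delta$ at the cost of a factor $1/\delta$.

Second, fast forgetting improves their bound, whereas item 3 shows that it makes the best achievable exponent worse. Polynomial regret is unavoidable once $\gamma<1/X$, and the exponent tends to $1/2$ as $\gamma\to0$. The beliefs then form tight clusters, and a decision boundary that crosses a cluster is costly to locate.

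### 4.3 Proof Sketch

**Zooming on the Blackwell measure.** Reveal the contexts backwards in time until $v^\top\beta$ is known to precision $u$. After rescaling, the remaining uncertainty is again a projection of the Blackwell measure, up to bounded distortion. This gives $\omega(\xi u)\le C\omega(\xi)\omega(u)$. The rank of $\mathbf E$ forbids mass on hyperplanes, so $\omega$ decays polynomially.

**Upper bound.** Each retained action is played on a set of beliefs of positive mass. Such a set spans $\mathbb R^H$, so a stage of length $n$ yields estimates of accuracy $n^{-1/2}$. Mistakes then occur only when the margin is of order $n^{-1/2}$, and the next stage costs about $\sqrt n\,F_\theta(n^{-1/2})$.

**Lower bound.** Two parallel decision boundaries at distance $T^{-1/2}$ cannot be told apart. If a strategy were too good at every boundary, Baire's theorem would make it uniformly too good on a small piece of the support. That piece contains a copy of the whole measure, and therefore a pair of boundaries with a large mass between them.

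## 5. Examples with Two States

**Proposition 5.1.** *Let $H=2$, and let $\lambda_+>|\lambda_-|$ be the eigenvalues of any $A_x$. Then*

$$\alpha\le\frac{\ln(1/\lambda_+)}{\ln|\lambda_+/\lambda_-|}.\tag2$$

*Suppose further that the state switches with probability $p<1/2$, and that the context is the state flipped with probability $\epsilon\in(0,1/2)$. If $p>\epsilon(1-\epsilon)$, then (2) is an equality and $\omega(u)\asymp u^\alpha$.*

**Every exponent occurs.** For $p=1/4$, the condition holds for all $\epsilon$, and

$$\lambda_\pm=\frac{3\pm\sqrt{9-32\epsilon(1-\epsilon)}}8.$$

As $\epsilon$ decreases from $1/2$ to $0$, the exponent $\alpha$ decreases continuously from 1 to 0.

| $\epsilon$ | 0.4 | 0.25 | 0.1 |
|---|---|---|---|
| $\alpha$ | 0.814 | 0.399 | 0.162 |
| regret exponent $(1-\alpha)/2$ | 0.093 | 0.301 | 0.419 |

Here the bounds match without logarithmic factors. Box A has regret $O(T^{(1-\alpha)/2})$ at every $\theta$. For any given $\rho_T\to0$, no strategy has regret $O(\rho_TT^{(1-\alpha)/2})$ at every $\theta$.

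**The chain simulated by Li and Stoltz.** Their 20-context chain has a context with emission probabilities $0.0002$ and $0.0746$. For it, $\lambda_+\approx0.0597$ and $\lambda_-\approx1.62\times10^{-4}$, so (2) gives $\alpha<1/2$. On that chain, with Gaussian noise, every strategy exceeds $T^{1/4}$ infinitely often at some fixed reward parameter.

## 6. Limitations and Future Work

The constants of Theorem 4.2 can be very large, and Box A comes with no guarantee that is uniform in $\theta$. Its Step 3 is a nonconvex problem, although of fixed dimension.

The lower bounds concern the pseudo-regret. By Corollary 4.4, the parameters at which Box A has polynomial regret form a Lebesgue-null set.

For $H\ge3$, the local minimax exponent is determined, but the fixed-instance lower bound involves $\omega_0$, which can be smaller than $\omega$. We do not know the exact fixed-instance exponent in that case.

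## Appendix A. Geometry of the Blackwell Measure: Proof of Theorem 4.1

Covering an interval by shorter ones gives $\omega(\lambda u)\le\lceil\lambda\rceil\omega(u)$. Since $\omega(1)=1$, we have $\omega(u)\ge u/2$ for $u\le1$.

For a word $w$ of length $n\geq0$, let

$$[w]=\{x_0=w_1,\ x_{-1}=w_2,\ \dots,\ x_{1-n}=w_n\}.$$

On this event, $\beta=f_w(\beta_{-n})$. Given $v$ with $\operatorname{osc}(v)=1$, let $I_w$ be the interval $v^\top f_w(\Sigma)$ and $\ell(w)$ its length.

### A.1 Two Lemmas

**Lemma A.1.** *With constants that depend only on the HMM:*

1. *Given $[w]$, the law of $\beta_{-n}$ has a density between $c$ and $C$ with respect to the Blackwell measure.*
2. *For every context $x$, $\ c\,\ell(w)\le\ell(wx)\le\ell(w)$.*
3. *For every interval $I$, $\ \mathbb P(v^\top\beta\in I\mid[w])\le C\,\omega\big(|I|/\ell(w)\big)$.*

*Proof.* Let $q=A_w^\top\mathbf 1$. For $n\ge1$, the vector $q$ is the image under $\mathbf M$ of a positive vector. Hence $\bar q=q/\max_hq_h$ has entries in $[c,1]$. Since $\mathbb P([w]\mid x_i,\ i\le-n)=q^\top\beta_{-n}$, the density in item 1 is $b\mapsto \bar q^\top b/\bar q^\top\pi$. This proves item 1.

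For $\tau\in I_w$, let $y=A_w^\top(v-\tau\mathbf 1)/\max_hq_h$. Then

$$y^\top b=(\bar q^\top b)\,\big(v^\top f_w(b)-\tau\big).\tag3$$

The endpoints of $I_w$ are attained at vertices of $\Sigma$ and lie on either side of $\tau$. So (3) gives $\operatorname{osc}(y)\ge c\,\ell(w)$.

For item 2, note that $I_{wx}\subseteq I_w$ and take $\tau\in I_{wx}$. The vectors $f_x(e_h)$ form a basis because $A_x$ is invertible. Thus (3) gives

$$\ell(wx)\ge\max_h|y^\top f_x(e_h)|\ge c\operatorname{osc}(y)\geq c\,\ell(w).$$

For item 3, we may assume that there is a point $\tau\in I\cap I_w$. On $[w]$, the event $v^\top\beta\in I$ implies $|y^\top\beta_{-n}|\le|I|$. By item 1, its conditional probability is at most $C\omega(2|I|/\operatorname{osc}(y))$. ∎

**Lemma A.2.** *For every $v\ne0$, $\ \mathbb P(v^\top\beta=0)=0$. Moreover, $\omega(u)\to0$ as $u\to0$.*

*Proof.* Suppose that $\mathbb P(v^\top\beta=0)>0$. Lévy's zero–one law gives words $w^j$ with $\mathbb P(v^\top\beta\ne0\mid[w^j])\to0$. By Lemma A.1(1), the unit vectors $y_j$ proportional to $A_{w^j}^\top v$ satisfy $\mathbb P(y_j^\top\beta\ne0)\to0$. A limit point $y\neq0$ therefore satisfies $y^\top\beta=0$ almost surely.

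By Lemma A.1(1) for one-letter words, $y^\top A_x\beta=0$ almost surely for every $x$. This says that $\mathbf E$ annihilates the nonzero vector $\big(y_h(\mathbf M^\top\beta)_h\big)_h$, which contradicts the rank of $\mathbf E$.

If $\omega$ did not tend to 0, there would be bounded vectors $y_j=v_j-\tau_j\mathbf 1$ of oscillation 1 with $\mathbb P(|y_j^\top\beta|\le1/j)\ge c$. A limit point would contradict the first claim. ∎

### A.2 Proof of Theorem 4.1

*Step 1: Submultiplicativity.* For $u\in(0,1]$, let $\mathcal W_u$ be the set of words with $\ell(w)\le u$ whose strict prefixes all have $\ell>u$. By (1), the events $[w]$, $w\in\mathcal W_u$, form a finite partition. By Lemma A.1(2), these words satisfy $\ell(w)\ge cu$.

Let $\xi\in(0,1]$. If $w\in\mathcal W_u$ and $I_w$ meets $[\tau-\xi u/2,\tau+\xi u/2]$, then $I_w\subseteq[\tau-2u,\tau+2u]$. Summing Lemma A.1(3) over these words gives

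$$\mathbb P\big(|v^\top\beta-\tau|\le\xi u/2\big)\le C\,\omega(\xi)\ \mathbb P\big(|v^\top\beta-\tau|\le2u\big).\tag4$$

Hence $\omega(\xi u)\le C_0\,\omega(\xi)\omega(u)$ for a constant $C_0$, and the sequence $\ln(C_0\omega(2^{-n}))$ is subadditive. By Fekete's lemma and the monotonicity of $\omega$, the limit $\alpha$ exists, and $C_0\omega(2^{-n})\ge2^{-n\alpha}$ for all $n$. Lemma A.2 then forces $\alpha>0$, and $\omega(u)\ge u/2$ gives $\alpha\le1$.

*Step 2: Every parameter.* If $g_\theta(x_0,\beta)\le u$, then $|y^\top\beta|\le u$ for one of the finitely many nonzero vectors $y=\mu_{x,a}-\mu_{x,a'}$. Each of these events has probability at most $C\omega(u)$. If $y$ is a constant vector, this is because the event is empty for small $u$.

*Step 3: A hyperplane that is heavy at all scales.* Let $s>\alpha$. The sequence $2^{ns}\omega(2^{-n})$ tends to infinity, so there are arbitrarily large $n$ at which it exceeds all its earlier values. For such an $n$, choose $y=v-\tau\mathbf 1$ with $\operatorname{osc}(y)=1$ and

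$$\mathbb P(|y^\top\beta|\le2^{-n-1})\ge\omega(2^{-n})/2.$$

Necessarily $\|y\|_\infty\le2$. For $j\le n$, inequality (4) with $u=2^{-j}$ and $\xi=2^{j-n}$ gives

$$\mathbb P\big(|y^\top\beta|\le2^{1-j}\big)\ge c\,\frac{\omega(2^{-n})}{\omega(2^{j-n})}\ge c\,2^{-js},$$

where $c$ does not depend on $s$, $n$ or $j$. Let $s\downarrow\alpha$ and $n\to\infty$, and take a limit point $y_\star\ne0$ of these vectors. It satisfies $\mathbb P(|y_\star^\top\beta|\le u)\ge cu^\alpha$ for all $u\le1$.

Let $y'$ solve $A_{x^\circ}^\top y'=y_\star$. Let $z\in\mathbb R^d$ be a unit vector orthogonal to no nonzero difference $\varphi(a,x)-\varphi(a',x)$. The parameter $\theta_h=y'_hz$ is tie-free. On $\{x_0=x^\circ\}$,

$$g_\theta(x_0,\beta)\le2|y'^\top\beta|\le C|y_\star^\top\beta_{-1}|.$$

Lemma A.1(1) now gives $F_\theta(u)\ge cu^\alpha$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Deviation Bounds

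**Lemma B.1.**

1. *If $\psi:\mathcal X\times\Sigma\to[-1,1]$ is $L$-Lipschitz in the belief, then for $t\geq1$ and $0\le i\le t$,*
$$\big|\mathbb E[\psi(x_t,b_t)\mid\mathcal G_i]-\mathbb E\psi(x_0,\beta)\big|\le C(1+L)e^{-c(t-i)}.$$
2. *Let $t_0\ge1$. For $t_0<t\le t_0+m$, let $Z_t$ be of one of three types:*
   - *a fixed bounded Lipschitz function of $(x_t,b_t)$, minus its stationary mean;*
   - *a fixed centered function of $(x_{t-2},x_{t-1},x_t)$;*
   - *$V_t^\top(e_{h_t}-b_t)$, where $V_t$ is bounded and $\sigma(\mathcal G_{t_0},x_{1:t})$-measurable.*

   *Then $\mathbb P(|\sum_tZ_t|\ge y)\le Ce^{-cy^2/m}$ for all $y>0$. In particular, $\mathbb E(\sum_tZ_t)^2\le Cm$.*

*Proof.* For item 1, let $j=\lceil(t-i)/2\rceil$. By (1), $b_t$ is within $C\gamma^j$ of $f_{x_t\cdots x_{t-j+1}}(\pi)$, and $\beta$ is within $C\gamma^j$ of $f_{x_0\cdots x_{1-j}}(\pi)$. Since $\mathbf M$ is positive, the law of $x_{t-j+1:t}$ given $\mathcal G_i$ is within $Ce^{-c(t-i-j)}$ of the stationary law in total variation. Item 1 follows.

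For item 2, each type satisfies $|\mathbb E[Z_t\mid\mathcal G_i]|\le Ce^{-c(t-i)}$ for $t_0\le i\le t$. For the first two types this follows as above. For the third, let $w=x_t\cdots x_{i+1}$. Then $\mathbb E[e_{h_t}\mid\mathcal G_i,x_{1:t}]=f_w(e_{h_i})$ and $b_t=f_w(b_i)$, so (1) applies.

The martingale $\mathbb E[\sum_tZ_t\mid\mathcal G_i]$, $i\geq t_0$, thus has a bounded initial value and bounded increments. The Hoeffding–Azuma inequality concludes. ∎

### B.2 Belief Estimation

Let $\Pi$ be the true law of $(x_1,x_2,x_3)$, and let $\delta_k=\|\widehat\Pi_k-\Pi\|_2$. The next lemma combines the identification argument of Anandkumar et al. (2012) with a perturbation bound like that of De Castro et al. (2017).

**Lemma B.2.** *If $\delta_k\le c$, the fitted states can be relabeled so that $\sup_t\|\widehat b_t-b_t\|_1\le C\delta_k$ for every sequence of contexts.*

*Proof.* Primes denote the fitted HMM, and $\delta=\delta_k$. By definition of the fit, $\|\Pi'-\Pi\|_2\le2\delta$.

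The matrix $\Pi_x=\big(\mathbb P(x_3=i,x_2=x,x_1=j)\big)_{i,j}$ equals $PD_xQ$, where $P=\mathbf E\mathbf M^\top$ and $Q=\mathbf M^\top\operatorname{diag}(\pi)\mathbf E^\top$ have rank $H$. Using pseudo-inverses, let $V=P^+P'$ and $W=Q'Q^+$. Then

$$VD'_xW=P^+\Pi'_xQ^+=D_x+O(\delta).$$

Summing over $x$ gives $VW=\mathrm{Id}+O(\delta)$. So $V$ is invertible and $VD_x'V^{-1}=D_x+O(\delta)$.

The columns of $\mathbf E$ are distinct, so some fixed linear combination of the $D_x$ has simple eigenvalues. The same combination of the $VD'_xV^{-1}$ has spectral projections $Ve_he_h^\top V^{-1}$. By perturbation of simple eigenvalues, these equal $e_he_h^\top+O(\delta)$ after relabeling. Therefore

$$\nu'_h(x)=\operatorname{tr}\big(Ve_he_h^\top V^{-1}\cdot VD'_xV^{-1}\big)=\nu_h(x)+O(\delta).$$

The fitted law of $(x_2,x_1)$ is $\mathbf E'\mathbf M'^\top\operatorname{diag}(\pi')\mathbf E'^\top$. Applying the pseudo-inverse of $\mathbf E'$ on both sides gives $\mathbf M'^\top\operatorname{diag}(\pi')=\mathbf M^\top\operatorname{diag}(\pi)+O(\delta)$. Column sums give $\pi'=\pi+O(\delta)$, and then $\mathbf M'=\mathbf M+O(\delta)$.

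All true entries are positive, so all relative errors are $O(\delta)$. By Birkhoff's contraction, the Hilbert distance $d_t$ between $\widehat b_t$ and $b_t$ satisfies $d_1\le C\delta$ and $d_t\le(1-c)d_{t-1}+C\delta$. Finally, $\|\widehat b_t-b_t\|_1\le e^{d_t}-1\le C\delta$. ∎

We use this relabeling from now on. It does not affect the actions played.

### B.3 Proof of Theorem 4.2

Let $\theta'$ be the true parameter, with mean vectors $\mu'_{x,a}$. Either $\theta'=\theta$, or $\theta$ is tie-free and $\|\theta'-\theta\|\le T^{-1/2}$. Constants, and the meaning of "$k$ large", may depend on $\theta$ but not on $\theta'$ or $T$.

We only use the estimates of stages $k$ completed before round $T$. With $n=2^k$, we thus have $\|\mu'_{x,a}-\mu_{x,a}\|_\infty\le n^{-1/2}$.

*Step 1: The target action sets.* Let $S_x$ be the support of $\beta$ given $x_0=x$. By Lemma A.1(1), $f_w$ maps the support of $\beta$ into $S_{w_1}$. So by (1), $b_t$ is within $C\gamma^t$ of $S_{x_t}$.

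Call $B\subseteq\mathcal A$ *sufficient* for $x$ if $\min_{a\in B}\Delta_\theta(x,\cdot,a)$ vanishes on $S_x$. Let $\mathcal A_x^\star$ be the first sufficient set in the list. No strict subset of it is sufficient. Hence each $a\in\mathcal A^\star_x$ strictly beats the rest of $\mathcal A_x^\star$ at some point of $S_x$.

We can therefore fix $\sigma>0$ and, for $a\in\mathcal A_x^\star$, Lipschitz functions $\chi_{x,a}:\Sigma\to[0,1]$ with two properties. They are not identically zero on $S_x$, and they vanish unless $a$ beats the rest of $\mathcal A_x^\star$ by at least $\sigma$. By Lemma A.2,

$$\mathbb E\big[\mathbb 1_{\{x_0=x\}}\chi_{x,a}(\beta)\,\beta\beta^\top\big]\succ0.\tag5$$

*Step 2: A good event.* Let $\mathcal E_k$ be the event that, at the end of stage $k$:

- (E1) $\delta_k\le n^{-1/4}$;
- (E2) $\|\widetilde\mu_{x,a}-\mu_{x,a}\|_\infty\le\kappa_k/8$ for all $x,a$;
- (E3) $\mathcal A_x=\mathcal A_x^\star$ for all $x$;
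- (E4) for all $x$ and $a\in\mathcal A_x^\star$, the sum of $\mathbb 1_{\{x_t=x\}}\chi_{x,a}(b_t)b_tb_t^\top$ over the greedy rounds of the stage is $\succeq cn\,\mathrm{Id}$.

We show that $\mathbb P(\mathcal E_k^c)\le C/n$ for $k$ large. For (E1) and (E4), this follows from Lemma B.1(2) and (5).

For (E2), fix $(x,a)$ and drop these indices. Sum over the $m=k^3$ forced rounds of $a$, with $J_t=\mathbb 1_{\{x_t=x\}}$ and clipped rewards $\widetilde r_t$. The normal equations read

$$\Big(\frac1m\sum J_t\widehat b_t\widehat b_t^\top\Big)(\widetilde\mu-\mu)=\frac1m\sum J_t\widehat b_t\big(\widetilde r_t-\widehat b_t^\top\mu\big).$$

Under (E1), replacing $\widehat b_t$ by $b_t$ changes both averages by $O(\sqrt k\,n^{-1/4})$. After this replacement, the first average is $\succeq c\,\mathrm{Id}$ outside an event of probability $Ce^{-cm}$, by (5) and Lemma B.1(2). In the second, write

$$\widetilde r_t-b_t^\top\mu=\big(\widetilde r_t-\mathbb E[\widetilde r_t\mid\mathcal F_t]\big)+\big(\mathbb E[\widetilde r_t\mid\mathcal F_t]-\mu(h_t)\big)+\mu^\top(e_{h_t}-b_t).$$

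The middle term is at most $\mathbb E[r_t(a)^2\mid\mathcal F_t]/\sqrt k+n^{-1/2}=o(\kappa_k)$ in absolute value. Apply Hoeffding–Azuma to the first term and Lemma B.1(2) to the third. Their contributions are below any fixed multiple of $\kappa_k$, outside an event of probability

$$C\exp(-cm\kappa_k^2/k)=C\exp(-ck^{3/2})\le C/n.$$

For (E3), note that (E1) and (E2) give $|\widetilde\mu_{x,a}^\top\widehat b_t-\mu_{x,a}^\top b_t|\le\kappa_k/4$. A sufficient set then passes the test of Step 6 of Box A, since $\kappa_k/2+C\gamma^{n-1}\le\kappa_k$.

If $B$ is not sufficient, then $\mathbb 1_{\{x_t=x\}}\min_{a\in B}\Delta_\theta(x,b_t,a)$ has a positive stationary mean. Outside an event of probability $Ce^{-cn}$, it exceeds half of that mean at some round of the stage. For $k$ large, $B$ then fails the test.

*Step 3: Accuracy of the estimates.* Let

$$\zeta_k=n^{-1/2}+\delta_k+\max_{x}\max_{a\in\mathcal A_x^\star}\|\widehat\mu_{x,a}-\mu_{x,a}\|_\infty.$$

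On $\mathcal E_k$, Step 5 of Box A and (E2) give $\|\widehat\mu-\mu\|_\infty\le\min\{2\kappa_k,\|\bar\mu-\mu\|_\infty\}$. Therefore, on $\mathcal E_k$, for all $x$, all $a\in\mathcal A^\star_x$ and all $t$,

$$|\widehat\mu_{x,a}^\top\widehat b_t-\mu_{x,a}^\top b_t|\le C\zeta_k\le C\kappa_k.\tag6$$

Fix $x$ and $a\in\mathcal A_x^\star$. Let $J_t$ now indicate that $t$ is a greedy round of stage $k$ with $(x_t,a_t)=(x,a)$. It is a function of $x_{1:t}$ and of the earlier stages.

For $k$ large, on $\mathcal E_{k-1}$, the error in (6) for stage $k-1$ is below $\sigma/2$. So $J_t\ge\mathbb 1_{\{x_t=x\}}\chi_{x,a}(b_t)$ at the greedy rounds of stage $k$. On $\mathcal E_{k-1}\cap\mathcal E_k$, properties (E1) and (E4) then give $\sum J_t\widehat b_t\widehat b_t^\top\succeq cn\,\mathrm{Id}$. With all sums over stage $k$, the normal equations yield

$$\|\bar\mu-\mu\|_\infty\le\frac Cn\bigg(\Big\|\sum J_tb_t\,\mu'^\top(e_{h_t}-b_t)\Big\|_2+\Big\|\sum J_tb_t\eta_t(a)\Big\|_2+\sqrt n+\delta_k\sum\big(1+|\eta_t(a)|\big)\bigg).$$

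Each of the four terms in parentheses has second moment $O(n)$. For the first this is Lemma B.1(2), and the second is a martingale. For the last, $\sum|\eta_t(a)|$ is at most $n\sqrt{C_\eta}$ plus a martingale of second moment $O(n)$, while $\delta_k\le2$ and $\mathbb E\delta_k^2\le C/n$. Hence

$$\mathbb E\big[\zeta_k^2\,\mathbb 1_{\mathcal E_{k-1}\cap\mathcal E_k}\big]\le C/n.\tag7$$

*Step 4: Summing the regret.* Let $t$ be a greedy round of stage $k+1$, and assume $\mathcal E_{k-1}\cap\mathcal E_k$. By (6) and the sufficiency of $\mathcal A^\star_{x_t}$, the action $a_t$ has gap at most $C\zeta_k$ under $\theta$, hence also under $\theta'$.

Let $a'$ be optimal under $\theta'$. Its gap under $\theta$ is at most $2n^{-1/2}$. If $a_t$ is not optimal under $\theta'$, then $\mu'_{x_t,a_t}\ne\mu'_{x_t,a'}$. This implies $\mu_{x_t,a_t}\ne\mu_{x_t,a'}$, because $\theta'=\theta$ or $\theta$ is tie-free. So, for a constant $C_1$,

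$$\Delta_{\theta'}(x_t,b_t,a_t)\le C_1\zeta_k\,\mathbb 1_{\{g_\theta(x_t,b_t)\le C_1\zeta_k\}}.$$

Condition on the history at the end of stage $k$, which determines $\zeta_k$ and the good events. The indicator is at most $\min\{1,(2-g_\theta/(C_1\zeta_k))_+\}$, a function that is $O(\sqrt n)$-Lipschitz in the belief. At least $k^3$ forced rounds separate $t$ from the end of stage $k$. By Lemma B.1(1), the indicator thus has conditional expectation at most

$$F_\theta(2C_1\zeta_k)+C\sqrt n\,e^{-ck^3}\le C\zeta_k^s+C/n.$$

Since $1+s\le2$, Jensen's inequality and (7) give $\mathbb E[\zeta_k^{1+s}\mathbb 1_{\mathcal E_{k-1}\cap\mathcal E_k}]\le Cn^{-(1+s)/2}$. Adding the forced rounds and the failure of the good events, stage $k+1$ has expected regret at most $C(k^3+n^{(1-s)/2})$.

The finitely many early stages cost a constant. Summing over $k\le\log_2T$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4.3

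**Lemma C.1.** *With Gaussian noise, let $\theta,\theta'$ lie in a fixed bounded set, with $\|\theta-\theta'\|\le2/\sqrt T$. Let $\psi(x,b)=\min_a\{\Delta_\theta(x,b,a)+\Delta_{\theta'}(x,b,a)\}$. Every strategy satisfies*

$$\mathbb E_\theta R_T+\mathbb E_{\theta'}R_T\ge\frac{T}{4e^2}\,\mathbb E\psi(x_0,\beta)-Ce^{-cT}.$$

*Proof.* Condition on all states and contexts, whose law does not depend on the reward parameter. The two conditional laws $P,P'$ of the actions and rewards have Kullback–Leibler divergence at most $T(2/\sqrt T)^2/2=2$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives $\int\min(dP,dP')\ge e^{-2}/2$.

For any sequence of actions, the two regrets add up to at least $\sum_{t>T/2}\psi(x_t,b_t)$. Integrate against $\min(dP,dP')$, average over the states and contexts, and apply Lemma B.1(1) with $i=0$. ∎

### C.1 Proof of Part (a)

Let $d_1$ be the smallest nonzero value of $\|\varphi(a,x)-\varphi(a',x)\|_2$, and let $u=d_1/(4\sqrt T)$. By a union bound, there are $x,a,a'$ with $\varphi(a,x)\ne\varphi(a',x)$ such that the event

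$$\big\{x_0=x,\ \Delta_\theta(x,\beta,a)\le u,\ \Delta_\theta(x,\beta,a')\le u\big\}$$

has probability at least $F_\theta(u)/(X|\mathcal A|^2)$.

Let $z$ be the unit vector along $\varphi(a,x)-\varphi(a',x)$, and set $\theta_h^\pm=\theta_h\pm z/\sqrt T$. Compare an arbitrary action $a''$ with $a$ under $\theta^+$, and with $a'$ under $\theta^-$. The two perturbations of the mean of $a''$ cancel. So, on the event above,

$$\Delta_{\theta^+}(x,\beta,a'')+\Delta_{\theta^-}(x,\beta,a'')\ge d_1/\sqrt T-2u=2u.$$

Lemma C.1 applied to $\theta^+$ and $\theta^-$ concludes. ∎

### C.2 Proof of Part (b)

*Step 1: A family of thresholds.* Take a unit vector $z$ such that the numbers $z^\top\varphi(a,x^\circ)$, $a\in\mathcal A$, have a range of length $d_0>0$. Let $v=e_1$ and $Y=v^\top\beta$. For $\tau\in[0,1]$, let $\theta^\tau_h=(v_h-\tau)z$, so that $\|\theta^\tau\|\le1$.

Under $\theta^\tau$, action $a$ has mean $z^\top\varphi(a,x)\,(v^\top b-\tau)$ at $(x,b)$. For a pair $\tau_1\le\tau_2$, the function $\psi$ of Lemma C.1 therefore satisfies

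$$\psi(x^\circ,\beta)\ge d_0\min\{Y-\tau_1,\ \tau_2-Y\}.\tag8$$

*Step 2: Baire's theorem.* Let $S$ be the compact support of $Y$ given $x_0=x^\circ$, and let $\Lambda_T=\sqrt T\,\omega_0(1/\sqrt T)$. If the claim fails, the sets

$$S^N=\{\tau\in S:\ \mathbb E_{\theta^\tau}R_T\le\rho_T\Lambda_T\text{ for all }T\ge N\}$$

cover $S$. They are closed, because the gaps are Lipschitz in $\tau$ and the law of the observations is continuous in $\tau$ for total variation. By Baire's theorem, there are $N$ and an open interval $U$ with $\emptyset\ne S\cap U\subseteq S^N$.

Since $\mathbb P(x_0=x^\circ,\,Y\in U)>0$, inequality (1) provides a word $w$ starting with $x^\circ$ such that $I_w\subseteq U$. Constants may now depend on $w$.

*Step 3: Two hard thresholds in $U$.* Let $u=1/(2\sqrt T)$, with $T\ge N$ so large that $u<\ell(w)$. The map $f_w$ is Lipschitz, and covering gives $\omega_0(cu)\ge c'\omega_0(2u)$. By Lemma A.1(1), there is thus an interval $I$ of length $u$ with

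$$\mathbb P\big([w]\cap\{Y\in I\}\big)\ge c\,\omega_0(2u).$$

Let $\Omega$ be the union of the events $[w']$ over the words $w'\in\mathcal W_u$ that extend $w$ and for which $I_{w'}$ meets $I$. Then $\mathbb P(\Omega)\ge c\,\omega_0(2u)$.

Let $\tau_1$ and $\tau_2$ be the essential infimum and supremum of $Y$ on $\Omega$. They belong to $S\cap I_w\subseteq S^N$, and $\tau_2-\tau_1\le3u\le2/\sqrt T$.

Apply Lemma A.1(3) to each $w'$. Given $\Omega$, the variable $Y$ is within $\xi u$ of $\tau_1$ or $\tau_2$ with probability at most $C\omega(\xi)$. By Lemma A.2, this is at most $1/2$ for some $\xi>0$ that does not depend on $T$. Hence (8) gives

$$\mathbb E\psi(x_0,\beta)\ge d_0\,\xi u\,\mathbb P(\Omega)/2.$$

Lemma C.1 now yields $2\rho_T\Lambda_T\ge c\Lambda_T-Ce^{-cT}$ for all large $T$. Covering $\Sigma$ shows that $\omega_0(u)\ge cu^{H-1}$, so the last term is $o(\Lambda_T)$. This contradicts $\rho_T\to0$. ∎

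## Appendix D. Proofs of Corollary 4.4 and Proposition 5.1

### D.1 Proof of Corollary 4.4

*Item 1.* By Theorem 4.1, Theorem 4.2 applies with every $s\in(0,\alpha)$. This gives the first claim.

For the second, fix $y\in\mathbb R^H$. The distribution function of $y^\top\beta$ has a finite derivative almost everywhere. So $\mathbb P(|(y-\tau\mathbf 1)^\top\beta|\le u)=O(u)$ for almost every $\tau$. By Fubini's theorem, $\mathbb P(|y^\top\beta|\le u)=O(u)$ for almost every $y$.

When $\varphi(a,x)\ne\varphi(a',x)$, the linear map $\theta\mapsto\mu_{x,a}-\mu_{x,a'}$ is onto $\mathbb R^H$. Thus $F_\theta(u)=O(u)$ for almost every $\theta$, and Theorem 4.2 applies with $s=1$.

*Item 2.* For the upper bound, apply Theorem 4.2 with any $s\in(0,1]$ smaller than $\alpha(\theta)$. For the lower bound, let $u_j\to0$ achieve the limit inferior defining $\alpha(\theta)$, and apply Theorem 4.3(a) at $T_j=\lfloor c^2/u_j^2\rfloor$. The maximum over $\theta$ is given by Theorem 4.1.

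*Item 3.* Apply Theorem 4.3(b) with $\rho_T=1/\ln(T+1)$. For $H=2$, we have $\omega_0(u)=\omega(u)\ge cu^\alpha$. In general, some word of length $n$ has probability at least $X^{-n}$. By (1), this gives $\omega_0(u)\ge c\,u^{\ln X/\ln(1/\gamma)}$. ∎

### D.2 Proof of Proposition 5.1

Identify a belief with its first coordinate, and take $v=e_1$. With $q=A_w^\top\mathbf 1$, a direct computation gives

$$|f_w(b)-f_w(b')|=\frac{|\det A_w|}{(q^\top b)(q^\top b')}\,|b-b'|\ \asymp\ \frac{|\det A_w|}{\mathbb P([w])^2}\,|b-b'|.\tag9$$

The last step uses that the entries of $q$ are comparable and that $\mathbb P([w])=q^\top\pi$.

For $w=x\cdots x$ of length $n$, the Perron–Frobenius theorem gives $\mathbb P([w])\asymp\lambda_+^n$, so $\ell(w)\asymp|\lambda_-/\lambda_+|^n$. Since $\omega(\ell(w))\ge\mathbb P([w])$, inequality (2) follows.

Now consider the symmetric chain, and let $\bar\alpha$ be the right-hand side of (2). The matrix $\mathbf M$ is positive definite. Both matrices $\mathbf M^{1/2}A_x\mathbf M^{-1/2}=\mathbf M^{1/2}D_x\mathbf M^{1/2}$ are symmetric, with the same eigenvalues $\lambda_+>\lambda_->0$. So every word of length $n$ has $\mathbb P([w])\le C\lambda_+^n$ and $\det A_w=(\lambda_+\lambda_-)^n$. By (9), $\ell(w)\ge c(\lambda_-/\lambda_+)^n$, and therefore

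$$\mathbb P([w])\le C\,\ell(w)^{\bar\alpha}.\tag{10}$$

Let $r=(1-\epsilon)/\epsilon$, and let $\Gamma$ be the interval of beliefs whose odds lie in $[r^{-2},r^2]$. On odds, the two maps $f_x$ act as

$$o\longmapsto r^{\pm1}\,\frac{(1-p)o+p}{po+1-p}.$$

The fraction is increasing in $o$ and commutes with inversion. At $o=r^2$, it is smaller than $r$ exactly when $p>r/(1+r)^2=\epsilon(1-\epsilon)$. So the two images $f_x(\Gamma)$ are disjoint subintervals of $\Gamma$. In particular, $\beta\in\Gamma$ almost surely, and $\beta\in f_w(\Gamma)$ on $[w]$.

No word of $\mathcal W_u$ is a prefix of another, so the intervals $f_w(\Gamma)$, $w\in\mathcal W_u$, are pairwise disjoint. By (9), each has length at least $cu$. An interval of length $u$ therefore meets at most $C$ of them, and (10) gives $\omega(u)\le Cu^{\bar\alpha}$. Together with (2) and Theorem 4.1, this shows that $\alpha=\bar\alpha$ and $\omega(u)\asymp u^\alpha$. ∎
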